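\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem*{PT}{Assumption PT}
\newtheorem*{SPT}{Assumption SPT}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Decomposing Two-Way Fixed Effects with a Random Pair of Doses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of the theorem of Callaway, Goodman-Bacon, and Sant'Anna that decomposes the two-way fixed effects coefficient on a continuous treatment in four ways. A classical identity expresses a regression coefficient as the expected slope between two randomly drawn doses. We obtain the four decompositions, together with the signs and totals of their weights, by substituting the mean outcome path, a step, a line, and a constant into that identity. The argument covers unbounded doses and doses arbitrarily close to zero, and it needs no continuity of derivatives.
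\end{abstract}

\section{Introduction}

A difference-in-differences (DiD) study in which units receive different doses $D_i$ is usually summarized by the two-way fixed effects (TWFE) regression
\begin{equation}\label{eq:twfe}
Y_{i,t}=\theta_t+\eta_i+\beta^{twfe}D_i\cdot Post_t+v_{i,t}.
\end{equation}
Theorem 3.4 of Callaway, Goodman-Bacon, and Sant'Anna (2025; henceforth CGBS) explains what this regression measures. It writes $\beta^{twfe}$ in terms of (a) causal responses, (b) level effects, (c) level effects per unit of dose, and (d) comparisons of two dose groups. It also gives the sign and total of each set of weights and shows where selection bias enters. We take this to be their main theorem. We prove all of it, under both of their parallel trends assumptions, along with the identification results on which it rests.

Parts (b) and (c) are quick by any route. The work lies in (a) and (d), where one has to find the weights, sign them, add them up, and account for the untreated units. We put (d) first. Its weights are the probability law of a pair of doses, and a regression coefficient is the expected slope across that pair. The weight in (a) at a dose $t$ is then the expected slope of a unit step at $t$. Such a slope is never negative, which both signs the weight and justifies the only interchange of integrals that (a) needs. The term for untreated units is one more step, placed at the lowest dose. We never integrate a weight formula, integrate by parts, split the support at the mean dose, or separate the regression into within-group and between-group pieces.

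\medskip
\noindent\textbf{Related Literature:} The identity we use is not new. Reading a regression coefficient as an average of pairwise slopes is classical; see Buja et al.\ (2019). The closest arguments come from Stein's method. Our random pair is the one in Goldstein and Reinert (1997, Lemma 2.1(6)), and our derivative weight is their zero-bias density, up to centering. They treat that density separately, using unimodality and Fubini's theorem on two half-lines, and tie it to the pair through uniqueness of the zero-bias law. Ernst, Reinert, and Swan (2019, Lemma 2.3 and equation (3.4)) express both a covariance and its derivative weight through an ordered pair, as we do. They work with distributions that are purely continuous or purely discrete, whereas a dose here is a mixture.

In econometrics, the derivative weights are due to Yitzhaki (1996). Koles\'ar and Plagborg-M{\o}ller (2025) derive them under weak conditions, allow mixed regressors, and observe that each weight is the regression coefficient of a step. Yu (2026, Section 4) recovers part (a) from a between--within decomposition, a nonnegativity lemma, a derivative formula for treated units, and a calculation that recombines the weights. He assumes compact support and a continuously differentiable effect surface. The original proof is in Appendix SA of the CGBS supplement; we have not compared ours with it line by line. Our contribution is the reduction of the whole theorem to substitutions in one identity, which we prove in three lines.

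\section{Motivating the Argument with Three Doses}

Suppose that the doses $0$, $1$, and $2$ are equally likely, and let $m_d$ be the mean outcome change at dose $d$. Draw a pair of distinct doses with probability proportional to their squared distance. The expected slope across the pair is
\[
\tfrac16(m_1-m_0)+\tfrac16(m_2-m_1)+\tfrac46\,\frac{m_2-m_0}{2},
\]
which has the form of part (d). Collecting terms by dose gives $-\tfrac12m_0+\tfrac12m_2$, which is the least squares coefficient in the form of part (b). Collecting terms by increment gives $\tfrac12(m_1-m_0)+\tfrac12(m_2-m_1)$, which has the form of part (a). The general proof performs the same two regroupings.

\section{Baseline Case: Two Periods and a Continuous Dose}

\subsection{Parameters and Assumptions}

Let $Y_t(d)$ be the potential outcome in period $t\in\{1,2\}$ under dose $d$, and let $\Delta Y=Y_2-Y_1$. The CGBS parameters are
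\begin{align*}
ATT(d|d')&=\E[Y_2(d)-Y_2(0)\mid D=d'], & ACRT(d|d)&=\partial_l\, ATT(l|d)\big|_{l=d},\\
ATT(d)&=\E[Y_2(d)-Y_2(0)\mid D>0], & ACRT(d)&=\partial_d\, ATT(d).
\end{align*}
For positive doses $l<h$, we abbreviate their scaled causal response, scaled selection bias, and local selection bias as
\begin{gather*}
r(l,h)=\frac{\E[Y_2(h)-Y_2(l)\mid D=h]}{h-l},\qquad
b(l,h)=\frac{ATT(l|h)-ATT(l|l)}{h-l},\\
S(l)=\partial_h\, ATT(l|h)\big|_{h=l}.
\end{gather*}
The assumptions are also theirs; our Assumption 4 is their 4(a).

\begin{assumption}
The data are independent draws of $(Y_1,Y_2,D)$.
\end{assumption}
\begin{assumption}
Treatment begins in period 2. The dose takes values in $\D=\{0\}\cup\D_+$, with $\D_+\subseteq(0,\infty)$ and $\P(D=0)>0$.
\end{assumption}
\begin{assumption}
$Y_2=Y_2(D)$, and $Y_1=Y_1(d)=Y_1(0)$ for every $d\in\D$.
\end{assumption}
\begin{assumption}
$\D_+=(d_L,d_U)$. On this interval, treated doses have a positive density $f_{D|D>0}$ and $\E[\Delta Y\mid D=d]$ is differentiable.
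\end{assumption}
\begin{PT}
$\E[Y_2(0)-Y_1(0)\mid D=d]$ is the same for every $d\in\D$.
\end{PT}
\begin{SPT}
$\E[Y_2(d)-Y_1(0)\mid D>0]=\E[Y_2(d)-Y_1(0)\mid D=d]$ for every $d\in\D$.
\end{SPT}

Both $d_L=0$ and $d_U=\infty$ are allowed. Write $F$ for the law of $D$, and set $\mu=\E[D]$, $\sigma^2=\mathrm{Var}(D)>0$, and $f_D=\P(D>0)f_{D|D>0}$. We keep the standing convention of CGBS that the expectations under discussion exist and are finite. We use it for $\E[D^2]$, for $\E[(1+D)|\Delta Y|]$, and, in part (a) of Theorem \ref{thm:main} only, for the weighted average displayed there, read as a Lebesgue integral.

\subsection{Identification from the Mean Outcome Path}

The causal assumptions serve only to interpret the observable function
\[
m(d)=\E[\Delta Y\mid D=d]-\E[\Delta Y\mid D=0],\qquad d\in\D,
\]
which satisfies $m(0)=0$. The next result collects what we need from Theorems 3.1--3.3 of CGBS. Appendix \ref{app:proofs} contains the proofs.

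\begin{theorem}\label{thm:id}
Let Assumptions 1--3 hold, and let $l<h$ be positive doses.
\begin{itemize}
\item[(a)] Under PT, $m(d)=ATT(d|d)$ and $\dfrac{m(h)-m(l)}{h-l}=r(l,h)+b(l,h)$.
\item[(b)] Under PT and Assumption 4, $m'(d)=ACRT(d|d)+S(d)$ at all but countably many of the doses where the right-hand side is defined.
\item[(c)] Under SPT, $m(d)=ATT(d)$. Hence $m(h)-m(l)=\E[Y_2(h)-Y_2(l)\mid D>0]$ and, under Assumption 4, $m'(d)=ACRT(d)$.
\end{itemize}
\end{theorem}

If $ATT(\cdot|\cdot)$ is jointly differentiable, part (b) is the chain rule and has no exceptions. The version above spares us that extra hypothesis, since a countable set does not affect an integral.\footnote{Exceptions can occur. Take $\D_+=(1,3)$, $Y_1=Y_2(0)=0$, and $Y_2(d)=x^2y/(x^2+y^2)$ for $d\in\D_+$, where $x=d-2$, $y=D-2$, and $0/0=0$. Then $m'(2)=1/2$, while $ACRT(2|2)=S(2)=0$.}

\subsection{Where Do the TWFE Weights Come From?}

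For a function $g$ on $\D$ with $\E[(1+D)|g(D)|]<\infty$, let
\begin{equation}\label{eq:B}
B[g]=\frac{\E[(D-\mu)g(D)]}{\sigma^2}
\end{equation}
be the slope from regressing $g(D)$ on $D$ and a constant. Thus $B[1]=0$ and $B[\mathrm{id}]=1$, where $\mathrm{id}(d)=d$.

\begin{lemma}\label{lem:pair}
The measure $\sigma^{-2}(h-l)^2\,\ind{l<h}\,F(dl)F(dh)$ is a probability law. If $(L,H)$ has this law, then
\begin{equation}\label{eq:pair}
B[g]=\E\left[\frac{g(H)-g(L)}{H-L}\right].
\end{equation}
\end{lemma}

Table \ref{tab:weights} lists the weights that appear in the main theorem.

\begin{table}[ht]
\centering\small
\caption{The Weights of CGBS}\label{tab:weights}
\medskip
\begin{tabular}{lll}
\toprule
Part & Positive doses & Untreated units\\
\midrule
(a) & $w_1^{acrt}(l)=\dfrac{(\E[D|D\ge l]-\mu)\P(D\ge l)}{\sigma^2}$
    & $w_0^{acrt}=\dfrac{(\E[D|D>0]-\mu)\P(D>0)\,d_L}{\sigma^2}$\\[10pt]
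(b) & $w_1^{lev}(l)=(l-\mu)f_D(l)/\sigma^2$ & $w_0^{lev}=-\mu\,\P(D=0)/\sigma^2$\\[5pt]
(c) & $w^{s}(l)=l\,(l-\mu)f_D(l)/\sigma^2$ & \\[5pt]
(d) & $w_1^{2\times2}(l,h)=(h-l)^2f_D(l)f_D(h)/\sigma^2$
    & $w_0^{2\times2}(h)=h^2f_D(h)\P(D=0)/\sigma^2$\\
\bottomrule
\end{tabular}
\end{table}

Because $d_L\notin\D_+$, the symbols $ATT(d_L|d_L)$ and $ATT(d_L)$ denote the limits of $ATT(d|d)$ and $ATT(d)$ as $d\downarrow d_L$. The proof shows that the relevant limit exists. When $d_L=0$, the ratio $w_0^{acrt}/d_L$ is read after cancelling $d_L$.

\begin{theorem}[CGBS, Theorem 3.4]\label{thm:main}
Let Assumptions 1--4 and PT hold.
\begin{itemize}
\item[(a)] Causal responses:
\[
\beta^{twfe}=\int_{d_L}^{d_U}w_1^{acrt}(l)\big(ACRT(l|l)+S(l)\big)\,dl+w_0^{acrt}\,\frac{ATT(d_L|d_L)}{d_L}.
\]
The weights have total one and are positive, except that $w_0^{acrt}=0$ when $d_L=0$.
\item[(b)] Levels:
\[
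\beta^{twfe}=\int_{d_L}^{d_U}w_1^{lev}(l)\,ATT(l|l)\,dl.
\]
Here $w_1^{lev}(l)$ has the sign of $l-\mu$, and $\int_{d_L}^{d_U}w_1^{lev}(l)\,dl+w_0^{lev}=0$.
\item[(c)] Scaled levels:
\[
\beta^{twfe}=\int_{d_L}^{d_U}w^{s}(l)\,\frac{ATT(l|l)}{l}\,dl.
\]
Here $w^s(l)$ has the sign of $l-\mu$, and $\int_{d_L}^{d_U}w^s(l)\,dl=1$.
\item[(d)] Scaled $2\times2$ comparisons:
\[
\beta^{twfe}=\int_{d_L}^{d_U}\!\!\int_l^{d_U}w_1^{2\times2}(l,h)\big(r(l,h)+b(l,h)\big)\,dh\,dl+\int_{d_L}^{d_U}w_0^{2\times2}(h)\,\frac{ATT(h|h)}{h}\,dh.
\]
The weights have total one and are positive.
\end{itemize}
With SPT in place of PT, the same statements hold after deleting $S$ and $b$, writing $ATT(d)$ for $ATT(d|d)$ and $ACRT(d)$ for $ACRT(d|d)$, and conditioning on $D>0$ rather than $D=h$ in $r$.
\end{theorem}

Each ingredient of the theorem corresponds to a choice of $g$. Taking $g=m$ gives (b) and (c) from \eqref{eq:B}, and (d) from \eqref{eq:pair}. Taking $g$ to be a step gives the weights in (a), and (a) itself follows because $m$ is a superposition of steps. Taking $g=1$ and $g=\mathrm{id}$ gives the totals.

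\begin{remark}[Selection bias under SPT]
CGBS describe the bias terms as becoming zero under SPT. This has to be read jointly with the change of parameters, as in the statement above, because $S$ itself need not vanish. For example, let treated doses be uniform on $(1,2)$, with $Y_1=Y_2(0)=0$ and $Y_2(d)=\sin(2\pi(D-d))$ for $d\in\D_+$. Then SPT holds and $ACRT(d)=0$, while $S(d)=2\pi=-ACRT(d|d)$.
\end{remark}

\section{Extension to Discrete Doses}

Lemma \ref{lem:pair} does not use a density. If $\D=\{0=d_0<d_1<\cdots\}$, then $m(d)=\sum_{j\ge1}\big(m(d_j)-m(d_{j-1})\big)\ind{d\ge d_j}$. Using this sum in place of \eqref{eq:steps} in the proof below gives
\[
\beta^{twfe}=\sum_{j\ge1}(d_j-d_{j-1})\,w_1^{acrt}(d_j)\;\frac{m(d_j)-m(d_{j-1})}{d_j-d_{j-1}},
\]
whenever the series converges absolutely. The weights $(d_j-d_{j-1})w_1^{acrt}(d_j)$ are positive by \eqref{eq:pair}, and replacing $m$ by $\mathrm{id}$ shows that they sum to one. Parts (a) and (c) of Theorem \ref{thm:id} give each slope its causal interpretation.

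\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Buja, A., et al.\ (2019). ``Models as Approximations I: Consequences Illustrated with Linear Regression.'' \emph{Statistical Science} 34. arXiv:1404.1578.
\item Callaway, B., A. Goodman-Bacon, and P. H. C. Sant'Anna (2025). ``Difference-in-Differences with a Continuous Treatment.'' Draft of December 31, 2025, with Supplementary Appendix. arXiv:2107.02637, first posted July 2021.
\item Ernst, M., G. Reinert, and Y. Swan (2019). ``On Infinite Covariance Expansions.'' arXiv:1906.08376.
\item Goldstein, L., and G. Reinert (1997). ``Stein's Method and the Zero Bias Transformation with Application to Simple Random Sampling.'' \emph{Annals of Applied Probability} 7. arXiv:math/0510619.
\item Koles\'ar, M., and M. Plagborg-M{\o}ller (2025). ``Dynamic Causal Effects in a Nonlinear World: the Good, the Bad, and the Ugly.'' arXiv:2411.10415.
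\item Rudin, W. (1987). \emph{Real and Complex Analysis}. 3rd ed. McGraw-Hill.
\item Yitzhaki, S. (1996). ``On Using Linear Regressions in Welfare Economics.'' \emph{Journal of Business \& Economic Statistics} 14, 478--486.
\item Yu, F. (2026). ``Two Margins in Difference-in-Differences with a Continuous Treatment.'' arXiv:2609.09488.
\end{list}}

\appendix
\section{Proofs}\label{app:proofs}

We rely on the Fubini--Tonelli theorem and on the fundamental theorem of calculus in the following form (Rudin, 1987, Theorem 7.21): if $g$ is differentiable at every point of $[x,y]$ and $g'$ is integrable there, then $g(y)-g(x)=\int_x^y g'$.

\subsection*{Proof of Theorem \ref{thm:id}}
\begin{proof}
For part (a), Assumption 3 gives
\[
\E[\Delta Y\mid D=d]=ATT(d|d)+\E[Y_2(0)-Y_1(0)\mid D=d].
\]
Under PT the last term equals $\E[\Delta Y\mid D=0]$, so $m(d)=ATT(d|d)$. Adding and subtracting $ATT(l|h)$ in $m(h)-m(l)$ gives the slope formula.

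For part (c), the right-hand side of SPT is $\E[\Delta Y\mid D=d]$. Subtracting SPT at dose $0$ from SPT at dose $d$ therefore gives $ATT(d)=m(d)$.

For part (b), the slope formula and the definitions give
\[
\lim_{l\uparrow d}b(l,d)=m'(d)-ACRT(d|d),\qquad \lim_{h\downarrow d}b(d,h)=S(d).
\]
We compare these limits by the classical argument that a function has only countably many corners. If the first is smaller, there are a rational $q$ and an integer $n\ge1$ such that $b(l,d)<q<b(d,h)$ for all positive doses $l<d<h$ within $1/n$ of $d$. Two points $d<d'$ that share $(q,n)$ are at least $1/n$ apart, since otherwise $q<b(d,d')<q$. There are thus only countably many such points. The same argument applied to $-b$ covers the case where the first limit is larger.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:pair}}
\begin{proof}
Let $D'$ be an independent copy of $D$. Then
\[
\sigma^2B[g]=\E\big[(D-D')g(D)\big]=\E\big[(D-D')\big(g(D)-g(D')\big)\ind{D'<D}\big],
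\]
where the first equality uses independence and the second swaps the two copies on the event $D'>D$. Taking $g=\mathrm{id}$ shows that the measure has mass one. For general $g$, dividing by $\sigma^2$ gives \eqref{eq:pair}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
We derive the four formulas in terms of $m$. Minimizing over $\eta_i$ in \eqref{eq:twfe} leaves half the squared difference of unit $i$'s two residuals, so $\beta^{twfe}$ is the slope from regressing $\Delta Y$ on $D$ and a constant. By iterated expectations and $B[1]=0$, this says that $\beta^{twfe}=B[m]$.

\medskip\noindent\emph{Parts (b) and (c).} Written out, \eqref{eq:B} is
\[
B[g]=w_0^{lev}g(0)+\int_{d_L}^{d_U}w_1^{lev}(l)\,g(l)\,dl.
\]
Since $m(0)=0$ and $w^s(l)=l\,w_1^{lev}(l)$, the choice $g=m$ gives both formulas, and the choices $g=1$ and $g=\mathrm{id}$ give both totals. The signs follow from $l>0$ and $f_D(l)>0$.

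\medskip\noindent\emph{Part (d).} By definition, the law of $(L,H)$ has density $w_1^{2\times2}>0$ on $\{d_L<l<h<d_U\}$ and density $w_0^{2\times2}>0$ on $\{0\}\times\D_+$, and it has no other mass. These weights therefore have total one, and the formula is \eqref{eq:pair} with $g=m$.

\medskip\noindent\emph{Part (a).} For $t\in[d_L,d_U)$, let $s_t(d)=\ind{d>t}$ and $w(t)=B[s_t]$. As $D$ has no positive atoms, \eqref{eq:B} gives $w_1^{acrt}=w$ on $\D_+$ and $w_0^{acrt}=d_L\,w(d_L)$. For $d_L\le t\le d<d_U$, \eqref{eq:pair} gives
\begin{equation}\label{eq:w}
w(t)=\E\left[\frac{\ind{L\le t<H}}{H-L}\right]\ \ge\ \E\left[\frac{\ind{L=0,\ H>d}}{H}\right]>0.
\end{equation}
This proves positivity. By Theorem \ref{thm:id}, the integrand in (a) equals $wm'$ almost everywhere, so the existence of that integral means $\int w|m'|<\infty$. The lower bound in \eqref{eq:w} does not depend on $t$, so $m'$ is integrable on each $(d_L,d]$. By the fundamental theorem of calculus, the right limit $m(d_L+)$ exists and
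\begin{equation}\label{eq:steps}
m(d)=m(d_L+)\,s_{d_L}(d)+\int_{d_L}^{d_U}m'(t)\,s_t(d)\,dt,\qquad d\in\D,
\end{equation}
both sides being zero at $d=0$. Substituting \eqref{eq:steps} into \eqref{eq:pair} yields
\[
B[m]=m(d_L+)\,w(d_L)+\int_{d_L}^{d_U}m'(t)\,w(t)\,dt,
\]
where Fubini's theorem applies because, by the equality in \eqref{eq:w}, the double integral of absolute values is exactly $\int w|m'|$. This is the formula in (a). The same substitution with $\mathrm{id}$ in place of $m$ has only nonnegative terms, so Tonelli's theorem gives the total $1=d_L\,w(d_L)+\int_{d_L}^{d_U}w(t)\,dt$.

\medskip
Finally, replace $m$, its slopes, and $m'$ by their expressions in Theorem \ref{thm:id}. Parts (a) and (b) of that theorem give the statement under PT, and part (c) gives the statement under SPT.
\end{proof}

\end{document}
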